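# A SHORT PROOF OF THE LOCAL LINEAR CONVERGENCE OF THE ALTERNATING DIRECTION METHOD OF MULTIPLIERS FOR CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Yuan showed that the generalized alternating direction method of multipliers (ADMM), with any positive penalty parameter and any relaxation factor in $(0,2)$, converges locally linearly on a solvable convex quadratic program whose second coupling matrix has full column rank. We give a short proof of this theorem that assumes no error bound and uses no theory of piecewise affine mappings. Its main step is an induction showing that a sufficiently accurate solution of a linear system can be corrected to an exact one without reversing a sign or disturbing a zero. The contraction holds for iteration indices $k\ge1$, a restriction that is necessary. We also recover the rate constant of Han and Yuan, with two corrections to its printed form.

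**Key words.** alternating direction method of multipliers, linear convergence rate, quadratic program, error bound, sign pattern

**AMS subject classifications.** 90C20, 90C25, 65K10

## 1. Introduction

The alternating direction method of multipliers (ADMM) goes back to [8, 9] and is now a standard tool for convex problems with two blocks of variables; see the survey [2]. This paper concerns its behavior on the quadratic program

$$
\min\{f(x)+g(y)\}\quad\text{s.t.}\quad Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y, \tag{1.1}
$$

where $f(x)=\frac12x^TQx+q^Tx$ and $g(y)=\frac12y^TRy+r^Ty$. The matrices $Q$ and $R$ are symmetric positive semidefinite, $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$, and $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are polyhedra. We assume throughout that (1.1) has a solution and that $B$ has full column rank. The solution set may be unbounded, and $A$ is arbitrary.

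Given $\beta>0$ and $\alpha\in(0,2)$, the generalized ADMM of Eckstein and Bertsekas [4] can be written as

$$
\begin{aligned}
x^{k+1}&\in\arg\min_{x\in\mathcal X}\Big\{f(x)-x^TA^T\lambda^k+\frac\beta2\|Ax+By^k-b\|^2\Big\},\\
\rho^k&=Ax^{k+1}+By^k-b,\\
y^{k+1}&=\arg\min_{y\in\mathcal Y}\Big\{g(y)-y^TB^T\lambda^k+\frac\beta2\|\alpha\rho^k+B(y-y^k)\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta\big(\alpha\rho^k+B(y^{k+1}-y^k)\big).
\end{aligned}\tag{1.2}
$$

The choice $\alpha=1$ gives the classical method.

Han and Yuan [11, Theorem 3.2] proved that, once the optimality residual is small, a step of (1.2) reduces a weighted distance from $(y^k,\lambda^k)$ to the solution set by a fixed factor. Their proof rests on the error bound of Luo and Tseng [15]. Boley [1] obtained a local rate by spectral analysis, under uniqueness and strict complementarity. Later extensions [10, 14, 17, 20] rely on error bounds, which in the polyhedral case come from Robinson's theorem [18] or its relatives.

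The simplest earlier route known to us is that of Peña, Vera, and Zuluaga [16] and van Treek, Peña, Vera, and Zuluaga [19]. It rewrites ADMM as a Douglas–Rachford iteration, whose operator is averaged, and uses the calculus of piecewise linear-quadratic functions to see that this operator is piecewise affine. Hoffman's bound [12] is then applied on the pieces that contain a fixed point, and the residual is bounded away from zero on the others. The conclusion concerns the Douglas–Rachford variable rather than the weighted distance of [11].

Our aim is to prove the theorem of Han and Yuan without this machinery. As in the works above, we combine a descent inequality with an error bound, but we obtain both directly.

- The optimality conditions of (1.1) consist of linear equations and of conditions that involve only signs. A sufficiently accurate solution of the equations can be made exact by least-squares steps that respect those conditions (Lemma 2.1). This one induction replaces the decomposition into pieces, Hoffman's bound, and the separate treatment of pieces without solutions.
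- Expanding a single square shows that the squared distance falls by at least a multiple of $\|\rho^k\|^2$ (Lemma 3.1).
- For $k\ge1$, the intermediate point $(x^{k+1},y^k,\lambda^k)$ satisfies the optimality conditions up to the perturbation $(-\beta A^T\rho^k,0,\rho^k)$. The two estimates therefore involve the same vector and combine at once (Theorem 3.1).

Beyond linear algebra, we use only the three textbook facts in section 2.2. In particular, we do not assume that ADMM converges.

Section 2 fixes the notation and proves the error bound. Section 3 proves the theorem and then discusses its constant. Section 4 concludes.

## 2. Preliminaries

This section prepares the tools that do not depend on the algorithm.

### 2.1. Notation set

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean and spectral norms. For a symmetric positive definite matrix $G$, let $\|z\|_G^2=z^TGz$ and $\operatorname{dist}_G(z,S)=\inf_{z'\in S}\|z-z'\|_G$. The subscript is dropped when $G=I$. Extreme eigenvalues are denoted by $\lambda_{\min}$ and $\lambda_{\max}$, and $K^\dagger$ is the Moore–Penrose inverse of $K$.

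A vector $w'$ *conforms to* $w$ if, for every $i$, either $w'_i=0$ or $w'_iw_i>0$. This relation is transitive.

### 2.2. Variational inequalities

Let $S$ be nonempty, closed, and convex, and let $P_S$ be the Euclidean projection onto $S$. The normal cone at $z\in S$ is $N_S(z)=\{p:\langle p,z'-z\rangle\le0\ \ \forall z'\in S\}$, and $N_S(z)=\emptyset$ for $z\notin S$. We use the following standard facts; see, e.g., [6].

1. A differentiable convex function $\varphi$ attains its minimum over $S$ at $z$ if and only if $0\in\nabla\varphi(z)+N_S(z)$. In particular, $z=P_S(z')$ if and only if $z'-z\in N_S(z)$.
2. (Farkas's lemma.) If $S=\{z:Cz\ge c\}$ and $z\in S$, then $N_S(z)=\{-C^T\mu:\ \mu\ge0,\ \mu_i(Cz-c)_i=0\ \ \forall i\}$.
3. The projection $P_S$ is nonexpansive.

Put $F_{\mathcal X}(x)=Qx+q+N_{\mathcal X}(x)$ and $F_{\mathcal Y}(y)=Ry+r+N_{\mathcal Y}(y)$. Since $Q$ is positive semidefinite, the definition of the normal cone shows that $F_{\mathcal X}$ is *monotone*: $\langle p-p',x-x'\rangle\ge0$ whenever $p\in F_{\mathcal X}(x)$ and $p'\in F_{\mathcal X}(x')$. The same holds for $F_{\mathcal Y}$. With

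$$
u=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad
L=\begin{pmatrix}Q&0&-A^T\\0&R&-B^T\\A&B&0\end{pmatrix},\quad
s=\begin{pmatrix}q\\r\\-b\end{pmatrix},\quad
\mathcal U=\mathcal X\times\mathcal Y\times\mathbb R^l,
$$

the optimality conditions of (1.1) form the variational inequality (VI) $0\in F(u)$, where

$$
F(u):=Lu+s+N_{\mathcal U}(u)=\begin{pmatrix}F_{\mathcal X}(x)-A^T\lambda\\F_{\mathcal Y}(y)-B^T\lambda\\Ax+By-b\end{pmatrix}. \tag{2.1}
$$

Its solution set $\mathcal U^*$ is nonempty, by facts 1 and 2 applied to (1.1). The residual in which the theorem of [11] is stated, denoted there by $e(u,1)$, is

$$
e(u):=u-P_{\mathcal U}(u-Lu-s).
$$

### 2.3. An error bound for the VI reformulation of (1.1)

Consider first an arbitrary linear system $Kw=h$. For a set $J$ of column indices, possibly empty, let $K_J$ be $K$ with the columns outside $J$ replaced by zero. Define

$$
\kappa:=\max_J\|K_J^\dagger\|,\qquad
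\delta:=\min\big\{\operatorname{dist}(h,\operatorname{range}K_J):\ h\notin\operatorname{range}K_J\big\}, \tag{2.2}
$$

with $\min\emptyset=\infty$. There are finitely many sets $J$, so $\kappa<\infty$ and $\delta>0$.

**LEMMA 2.1.** *If $\|Kw-h\|<\delta$, then some $w^*$ conforming to $w$ satisfies*

$$
Kw^*=h\quad\text{and}\quad\|w-w^*\|\le\kappa\|Kw-h\|.
$$

*Proof.* We use induction on the size of $J=\{i:w_i\ne0\}$. Since $Kw\in\operatorname{range}K_J$ and $\|Kw-h\|<\delta$, the definition of $\delta$ forces $h\in\operatorname{range}K_J$. Hence

$$
w':=w-K_J^\dagger(Kw-h)
$$

vanishes outside $J$, solves $Kw'=h$, and satisfies $\|w-w'\|\le\kappa\|Kw-h\|$. If $w'$ conforms to $w$, as it does when $J=\emptyset$, take $w^*=w'$.

Otherwise $w_iw_i'<0$ for some $i\in J$. Let $t\in(0,1)$ be the smallest value at which a coordinate of $w'':=w+t(w'-w)$ with index in $J$ vanishes. Then $w''$ conforms to $w$, has fewer nonzero coordinates, and satisfies $Kw''-h=(1-t)(Kw-h)$. The induction hypothesis for $w''$ gives a solution $w^*$ that conforms to $w''$, hence to $w$, and

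$$
\|w-w^*\|\le\|w-w''\|+\|w''-w^*\|\le t\kappa\|Kw-h\|+(1-t)\kappa\|Kw-h\|.\qquad\square
$$

Write the polyhedron $\mathcal U$ as $\{u:Cu\ge c\}$. From now on, $\kappa$ and $\delta$ are the constants (2.2) for

$$
K=\begin{pmatrix}L&-C^T&0\\C&0&-I\end{pmatrix},\qquad h=\begin{pmatrix}-s\\c\end{pmatrix}.
$$

Here $\kappa>0$ because $K\neq0$.

**LEMMA 2.2.** *If $p\in F(u)$ and $\|p\|<\delta$, then $\operatorname{dist}(u,\mathcal U^*)\le\kappa\|p\|$.*

*Proof.* Let $\sigma=Cu-c$. By fact 2, $p=Lu+s-C^T\mu$ for some $\mu$ with

$$
\mu\ge0,\qquad\sigma\ge0,\qquad\mu_i\sigma_i=0\quad\forall i. \tag{2.3}
$$

Thus $w=(u,\mu,\sigma)$ satisfies $Kw-h=(p,0)$. Lemma 2.1 gives $w^*=(u^*,\mu^*,\sigma^*)$ with $Kw^*=h$ and $\|w-w^*\|\le\kappa\|p\|$. Since $w^*$ conforms to $w$, it inherits (2.3). Fact 2 now gives $0\in F(u^*)$. $\square$

The lemma also applies to the residual $e=e(u)$. Fact 1 gives $e-Lu-s\in N_{\mathcal U}(u-e)$, that is, $(I-L)e\in F(u-e)$. Therefore

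$$
\operatorname{dist}(u,\mathcal U^*)\le\big(1+\kappa\|I-L\|\big)\|e(u)\|\quad\text{whenever}\quad\|I-L\|\,\|e(u)\|<\delta. \tag{2.4}
$$

*Remark 2.1.* The existence of such bounds is classical. Lemma 2.2 is a case of Robinson's theorem [18], and (2.4) is the bound of Luo and Tseng [15]. Conformal vectors are a familiar tool for Hoffman-type proximity theorems in linear programming [3, 5]. The device of moving toward a least-squares solution until a coordinate vanishes is borrowed from the inner loop of the nonnegative least-squares algorithm of Lawson and Hanson [13]. Here it yields the modulus $\kappa$ and the radius $\delta$ in one argument.

### 2.4. Further notation

Following [11], let $v=(y,\lambda)$, $\Omega^*=\{(y^*,\lambda^*):(x^*,y^*,\lambda^*)\in\mathcal U^*\}$, and

$$
H_\alpha=\frac1\alpha\begin{pmatrix}\beta B^TB&(1-\alpha)B^T\\(1-\alpha)B&\frac1\beta I\end{pmatrix}.
$$

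Expanding the quadratic form gives

$$
\alpha\beta\|v\|_{H_\alpha}^2=\|\lambda+\beta By\|^2-2\alpha\langle\beta By,\lambda\rangle. \tag{2.5}
$$

The right-hand side equals $\|\lambda+(1-\alpha)\beta By\|^2+\alpha(2-\alpha)\beta^2\|By\|^2$, so $H_\alpha$ is positive definite. For a sequence generated by (1.2), we write

$$
u^k=(x^k,y^k,\lambda^k),\qquad v^k=(y^k,\lambda^k),\qquad d_k=\operatorname{dist}_{H_\alpha}(v^k,\Omega^*).
$$

## 3. Local linear convergence of ADMM for (1.1)

We first estimate the decrease of $d_k$ and then apply Lemma 2.2. By fact 1 and the multiplier update, every sequence generated by (1.2) satisfies, for $k\ge0$,

$$
A^T(\lambda^k-\beta\rho^k)\in F_{\mathcal X}(x^{k+1}),\qquad B^T\lambda^{k+1}\in F_{\mathcal Y}(y^{k+1}), \tag{3.1}
$$

$$
\lambda^{k+1}+\beta By^{k+1}=\lambda^k+\beta By^k-\alpha\beta\rho^k. \tag{3.2}
$$

The next inequality is known; see [11, (3.14)] and [7]. It has a short proof in terms of $\lambda+\beta By$, which is the Douglas–Rachford variable of [4].

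**LEMMA 3.1.** *Every sequence generated by (1.2) satisfies*

$$
d_{k+1}^2\le d_k^2-(2-\alpha)\beta\|\rho^k\|^2\qquad\forall k\ge0. \tag{3.3}
$$

*Proof.* Fix $u^*\in\mathcal U^*$, so that $A^T\lambda^*\in F_{\mathcal X}(x^*)$, $B^T\lambda^*\in F_{\mathcal Y}(y^*)$, and $Ax^*+By^*=b$. Put

$$
\hat y^k=\beta B(y^k-y^*),\qquad\hat\lambda^k=\lambda^k-\lambda^*,\qquad z^k=\hat y^k+\hat\lambda^k.
$$

Then $\beta A(x^{k+1}-x^*)=\beta\rho^k-\hat y^k$. By (3.1) and monotonicity, $\langle\hat y^{k+1},\hat\lambda^{k+1}\rangle\ge0$ and

$$
0\le\langle\beta\rho^k-\hat y^k,\hat\lambda^k-\beta\rho^k\rangle=\beta\langle\rho^k,z^k\rangle-\beta^2\|\rho^k\|^2-\langle\hat y^k,\hat\lambda^k\rangle.
$$

Using these two inequalities in turn, together with (2.5) and (3.2), we get

$$
\begin{aligned}
\alpha\beta\|v^{k+1}-v^*\|_{H_\alpha}^2&\le\|z^{k+1}\|^2=\|z^k\|^2-2\alpha\beta\langle\rho^k,z^k\rangle+\alpha^2\beta^2\|\rho^k\|^2\\
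&\le\|z^k\|^2-2\alpha\langle\hat y^k,\hat\lambda^k\rangle-\alpha(2-\alpha)\beta^2\|\rho^k\|^2\\
&=\alpha\beta\big(\|v^k-v^*\|_{H_\alpha}^2-(2-\alpha)\beta\|\rho^k\|^2\big).
\end{aligned}
$$

Take the infimum over $u^*\in\mathcal U^*$. $\square$

The main result follows. Its constants are

$$
\gamma:=\kappa\sqrt{\lambda_{\max}(H_\alpha)},\qquad\eta:=\frac{(2-\alpha)\beta}{\gamma^2(1+\beta^2\|A\|^2)}>0.
$$

**THEOREM 3.1.** *Suppose that (1.1) is solvable, $B$ has full column rank, $\alpha\in(0,2)$, and $\beta>0$. Every sequence generated by (1.2) satisfies*

$$
d_{k+1}^2\le d_k^2-\eta\min\{d_k,\gamma\delta\}^2\qquad\forall k\ge1. \tag{3.4}
$$

*In particular, there is $\epsilon>0$, independent of the sequence, such that*

$$
\operatorname{dist}^2_{H_\alpha}(v^{k+1},\Omega^*)\le\frac1{1+\eta}\operatorname{dist}^2_{H_\alpha}(v^k,\Omega^*) \tag{3.5}
$$

*whenever $k\ge1$ and $\|e(u^k)\|\le\epsilon$.*

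*Proof.* Since $k\ge1$, (3.1) also gives $B^T\lambda^k\in F_{\mathcal Y}(y^k)$. Hence, by (2.1),

$$
p:=(-\beta A^T\rho^k,\,0,\,\rho^k)\in F(x^{k+1},y^k,\lambda^k).
$$

By Lemma 2.2, either $\|p\|\ge\delta$ or $d_k\le\gamma\|p\|$. In both cases

$$
\min\{d_k,\gamma\delta\}^2\le\gamma^2\|p\|^2\le\gamma^2(1+\beta^2\|A\|^2)\|\rho^k\|^2,
$$

and (3.3) gives (3.4). By (2.4), we can choose $\epsilon$ so that $\|e(u^k)\|\le\epsilon$ implies $d_k\le\gamma\delta$. Then (3.5) follows from (3.4) and $1-\eta\le1/(1+\eta)$. $\square$

This completes the proof of local linear convergence. It remains to relate $\eta$ to the constant in [11], which is expressed through an unspecified error bound modulus. Let $M=\operatorname{diag}(I_n,H_\alpha)$. Call $\tau>0$ *admissible* if there is $\epsilon_0>0$ such that

$$
\operatorname{dist}_M(u,\mathcal U^*)\le\tau\|e(u)\|_M\quad\text{for all }u\in\mathcal U\text{ with }\|e(u)\|_M\le\epsilon_0. \tag{3.6}
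$$

Theorem 3.2 of [11] is (3.5) with $\eta$ replaced by a positive constant times $\tau^{-2}$, where $\tau$ is some admissible number. By (2.4) and the equivalence of norms, every sufficiently large $\tau$ is admissible, and for large $\tau$ that expression is at most $\eta$. Thus Theorem 3.1 already gives the statement of [11] for a suitable $\tau$.

A few more lines give a rate for *every* admissible $\tau$. Let $H_1=\operatorname{diag}(\beta B^TB,\frac1\beta I)$ and

$$
G_2=E^TE,\qquad E=\begin{pmatrix}\beta A^TB&(1-\alpha)A^T\\(1-\alpha)B&\frac1\beta I\end{pmatrix}.
$$

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, let $\tau$ be any admissible number and put*

$$
\xi:=\frac{(2-\alpha)\lambda_{\min}(H_1)}{\tau^2\lambda_{\max}(M)\lambda_{\max}(G_2)}. \tag{3.7}
$$

*There is $\epsilon>0$, independent of the sequence, such that $d_{k+1}^2\le d_k^2/(1+\xi)$ whenever $k\ge1$ and $\|e(u^k)\|\le\epsilon$.*

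*Proof.* Let $\Delta=(\Delta y,\Delta\lambda)=v^k-v^{k+1}$. By (3.2), $\alpha\beta\rho^k=\Delta\lambda+\beta B\Delta y$. Since $k\ge1$, (3.1) and monotonicity give $\langle\Delta\lambda,B\Delta y\rangle\ge0$. Hence

$$
\|\Delta\|_{H_1}^2\le\alpha^2\beta\|\rho^k\|^2.
$$

Again by (3.1),

$$
p:=\big(A^T(\Delta\lambda-\beta\rho^k),\,0,\,\rho^k-B\Delta y\big)\in F(u^{k+1}),
$$

and substituting for $\rho^k$ shows that $\alpha\|p\|=\|E\Delta\|$. Fact 1 gives $u^{k+1}=P_{\mathcal U}(u^{k+1}-Lu^{k+1}-s+p)$, so $\|e(u^{k+1})\|\le\|p\|$ by fact 3. Together with (3.3), these estimates yield

$$
\xi\tau^2\|e(u^{k+1})\|_M^2\le\frac{2-\alpha}{\alpha^2}\|\Delta\|_{H_1}^2\le d_k^2-d_{k+1}^2. \tag{3.8}
$$

Take $\epsilon=\epsilon_0\min\{1,\sqrt\xi\}/\sqrt{\lambda_{\max}(M)}$. If $\|e(u^k)\|\le\epsilon$, then (3.6) gives $d_k^2\le\xi\tau^2\epsilon_0^2$, and so $\|e(u^{k+1})\|_M\le\epsilon_0$ by (3.8). Thus (3.6) applies at $u^{k+1}$, and (3.8) gives $\xi d_{k+1}^2\le d_k^2-d_{k+1}^2$. $\square$

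*Remark 3.1.* Formula (3.7) differs in two respects from the one printed in [11].

First, our $G_2$ is the matrix of the quadratic form estimated in the proof of [11, Lemma 3.2]. The matrix displayed in [11, (2.12)] agrees with it when $\alpha=1$, but omits some factors $A$ and $A^T$ otherwise.

Second, the printed constant is $\xi/\beta$, because a factor $\beta$ is lost between (3.14) and (3.11) of [11]. For $\beta\ge1$, Theorem 3.2 is at least as strong. For $\beta<1$, the printed constant is valid after $\tau$ is enlarged to $\tau/\sqrt\beta$, but it can fail for a given admissible $\tau$. To see this, take

$$
\mathcal X=\mathcal Y=\mathbb R,\quad\alpha=1,\quad\beta<1,\quad A=q=r=b=0,\quad B=Q=R=1/\beta.
$$

Then $\mathcal U^*=\{0\}$, $H_1=I/\beta$, $G_2=\operatorname{diag}(0,\beta^{-2})$, and $e(u)=(x,\,y-\lambda,\,y)/\beta$. Since $y^2+\lambda^2\le4\big((y-\lambda)^2+y^2\big)$, the number $\tau=2\beta$ is admissible, and it gives $\xi=1/4$. The iteration is $y^{k+1}=\lambda^{k+1}=\lambda^k/2$, so $d_{k+1}^2=d_k^2/4$ for $k\ge1$. If $\lambda^0\ne0$ and $\beta<1/12$, this contradicts the factor $(1+\xi/\beta)^{-1}$.

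*Remark 3.2.* The condition $k\ge1$ is implicit in [11], where inequality (3.16) uses the preceding iteration. It cannot be dropped. Take $f=g=0$, $\mathcal X=\{0\}$, $\mathcal Y=\mathbb R$, $A=1$, $B=-1$, $b=0$, and $\alpha=\beta=1$, so that $\Omega^*=\{0\}$. From $u^0=(0,0,t)$ we obtain $v^1=(-t,0)$. Thus $d_1=d_0=\|e(u^0)\|=|t|$, however small $t$ is.

*Remark 3.3.* Inequality (3.4) also holds far from the solution set. Since $d_k\le d_1$ for $k\ge1$, it gives, when $d_1>0$,

$$
d_{k+1}^2\le\big(1-\eta\min\{1,\gamma\delta/d_1\}^2\big)\,d_k^2\qquad\forall k\ge1.
$$

This is a global linear rate that depends on the starting point, of the kind obtained in [10, 17, 20]. Together with (3.8), it shows that $e(u^k)\to0$. Every sequence therefore eventually meets the residual conditions of both theorems.

## 4. Conclusions

We have derived the theorem of Han and Yuan from a sign-preserving correction for linear systems and the expansion of one square. Applying the correction at the intermediate point $(x^{k+1},y^k,\lambda^k)$ links the two estimates without any reformulation of the algorithm. The resulting local constant $\eta$ depends only on $\alpha$, $\beta$, and the matrices $Q$, $R$, $A$, $B$, and $C$. The vectors $q$, $r$, $b$, and $c$ enter (3.4) only through the radius $\delta$. Since $\kappa$ is a maximum over all sets of columns, $\eta$ may be expensive to evaluate, and we do not claim that it is sharp.
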